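\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newcommand{\eps}{\varepsilon}
\newcommand{\LC}{\mathcal{L}}

\begin{document}
\raggedbottom
\title[The Worst-Case Advantage of Integrated Builders]{The Exact Worst-Case Advantage of Integrated Builders under Log-Concave Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In MEV-Boost, a searcher who owns a builder can wait until the end of the auction to decide what to pay, while an independent searcher commits to a tip in advance. Pai and Resnick model this as a hybrid of a first-price and a second-price auction. They compute the gain from integration when there is one non-integrated builder and its rivals have uniform values.

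This paper finds the exact worst case of that gain for any positive numbers of integrated and non-integrated builders. Values are private and independent, with one distribution for each kind of builder. Both CDFs are continuous and log-concave, with supports starting at zero. We make two contributions. First, when rivals observe the integration and adjust their bids, it multiplies a builder's interim surplus by at most $e^{1+1/e}\approx3.93$. We determine the best factor for each number $n_B$ of non-integrated builders: it is $e$ for $n_B=1$, $e^{1+1/e}$ for $n_B=2$, and an explicit constant between $e$ and $2.9$ for each $n_B\ge3$. Second, if the integration is unobserved or the two distributions coincide, the best factor is $e$. In these cases power-concavity improves it to $(1+1/K)^K$ for an explicit $K$, and the formula of Pai and Resnick is a case of equality.
\end{abstract}
\maketitle

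\section{Introduction}

Most Ethereum blocks are assembled by builders, who buy the right to do so in the MEV-Boost auction. Much of a block's value comes from searchers, and some searchers run their own builder \citep{gupta}.

Think of a house sale at which some buyers sit in the room while the others mail in a check. A buyer in the room pays just enough to beat the competition. A buyer who mails a check pays whatever is written on it. Everyone would prefer a seat, but its value is not obvious. Once a buyer takes one, those still bidding by mail face a different opponent and write different checks.

\citet{pai} argue that integrated searcher-builders are in the position of the buyers in the room. In their private values model, $n_A$ integrated builders pay the second price and $n_B$ non-integrated builders pay their own bids. When $n_B=1$ and the integrated builders have uniform values, they show that the non-integrated builder earns $(n_A/(n_A+1))^{n_A}$ times what it would earn if integrated. For $n_B>1$ and uniform values they bound the equilibrium bids and sign the loss, but do not measure it.

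So how large can the advantage be? Let $S(v)$ be the equilibrium surplus of a non-integrated builder with value $v$. Let $T(v)$ be its surplus in the new equilibrium that arises once it has integrated. Suppose $n_A,n_B\ge1$, and that the two value CDFs are continuous and log-concave with supports starting at zero. Our first result, Theorem~\ref{thm:main}, is that
\[
S(v)<T(v)\le C_{n_B}\,S(v),
\]
where
\[
C_1=e,\qquad C_2=e^{1+1/e},\qquad
C_{n_B}=e\Big(1+\frac{8}{81\,(n_B-1)^3}+O(n_B^{-4})\Big).
\]
For every $n_B\ge3$ the constant is given by formula \eqref{eq:C} and is below $2.9$. None of the constants can be lowered, whatever the value of $n_A$. Without log-concavity there is no finite bound.

Our second result, Theorem~\ref{thm:power}, explains where the excess over $e$ comes from. The best factor is $e$ if rivals do not observe the integration, and also if all builders share one value distribution. In these two cases we also obtain the best factor for each degree of power-concavity. This turns the formula of \citet{pai} into a sharp inequality for all $n_B$ and all concave CDFs.

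An integrated builder in effect holds a right of first refusal. \citet{burguet} study that right with two bidders. \citet{arozamena} show that granting it to one bidder can raise the rivals' bids, lower them, or leave them unchanged. This ambiguity is the main obstacle for us, since we must compare two equilibria that have no closed form and no fixed order. More recently, \citet{mazorra} ask when a proposer will leak slow builders' bids to fast builders with identically distributed values, and show that the fast builders benefit. We know of no earlier sharp bound on the gain that holds across distributions and allows rivals to respond.\footnote{The common values model of \citet{pai} is a separate matter, and we do not treat it. See \citet{moallemi} for later work on it.}

Two ingredients are known. When $n_B=1$ no rival responds, and our bounds reduce to the inequality of \citet{anderson} between monopoly profit and total surplus. Also, uniqueness of equilibrium in symmetric pay-your-bid auctions is studied in general by \citet{chawla}. We prove the version we need, but do not regard it as a contribution. What is new here are the sharp surplus bounds for $n_B\ge2$.

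\section{Private Values}

We use the model of \citet{pai}. There are $n_A\ge1$ integrated builders with values drawn from $F_A$, and $n_B\ge1$ non-integrated builders with values drawn from $F_B$. Values are private and independent, and builders are risk neutral. The rules are these:
\begin{enumerate}
\item Each builder submits one sealed bid, and the highest bid takes the block. Ties are broken uniformly.
\item An integrated winner is charged the highest rival bid.
\item A non-integrated winner is charged its own bid.
\end{enumerate}
Truthful bidding is weakly dominant for integrated builders, and as in \citet{pai} we assume that they bid truthfully. An \emph{equilibrium} is a Bayes--Nash equilibrium of the remaining game, possibly mixed or asymmetric, in which nobody bids above its value.

Let $\LC$ be the class of continuous CDFs that vanish at $0$ and are positive and log-concave on $(0,\infty)$. We assume throughout that $F_A,F_B\in\LC$.\footnote{The assumption is on the CDF, not the density. Among distributions with support starting at zero, it covers all those with a log-concave or a decreasing density, as well as the lognormal. See \citet{bagnoli}.} Write $F=F_B$, let $\omega\in(0,\infty]$ be the top of its support, and set
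\[
k=n_B-1,\qquad H=F_A^{n_A},\qquad Q=F^k .
\]
Let $h$ and $q$ be the right derivatives of $\log H$ and $\log Q$. Both are nonincreasing, and $q>0$ on $(0,\omega)$ when $k\ge1$.

Single out one non-integrated builder. Let $G$ be the CDF of its highest rival bid in equilibrium. Now suppose it integrates, keeps its value distribution $F$, and is known to have done so. The other $k$ non-integrated builders then play the same game with $HF\in\LC$ in place of $H$. Let $P$ be the CDF of our builder's highest rival bid in that game. For $v\in(0,\omega)$ define
\[
S(v)=\max_b\,(v-b)G(b),\qquad T(v)=\int_0^vP(b)\,db,\qquad U(v)=\int_0^vG(b)\,db .
\]
These are its interim surpluses without integration, with observed integration, and with unobserved integration. Lemma~\ref{lem:eq} shows that they are well defined. We will use one elementary fact repeatedly.

\begin{observation}\label{obs}
Let $f$ be locally absolutely continuous and $g$ nondecreasing on an interval with left endpoint $0$. If $\limsup_{b\downarrow0}f(b)\le\inf g$ and $f'\le0$ a.e.\ on $\{f>g\}$, then $f\le g$.
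\end{observation}
\begin{proof}
If $f(b_1)>c>g(b_1)$, there is a last $b_2<b_1$ with $f(b_2)=c$. On $(b_2,b_1)$ we have $f>g$, so $f(b_1)\le c$, a contradiction.
\end{proof}

Put $\pi(v,b)=(v-b)H(b)$. This is strictly log-concave in $b\in(0,v)$, so it has a unique maximizer $b^*(v)$, which is continuous in $v$. The maximum $M(v)$ satisfies $M'=H(b^*)$.

\begin{lemma}\label{lem:eq}
For any $H,F\in\LC$ there is a unique equilibrium, up to null sets of values. All non-integrated builders use the same pure strategy $\sigma$, with $0<\sigma(v)<v$, and
\begin{equation}\label{eq:env}
S(v)=Q(v)\,\pi(v,\sigma(v)),\qquad S'(v)=Q(v)H(\sigma(v)).
\end{equation}
If $k=0$ then $\sigma=b^*$. If $k\ge1$ then $\sigma$ is strictly increasing, and both $\sigma$ and its inverse $\phi:(0,\bar b)\to(0,\omega)$ are locally Lipschitz. The markup $\mu(b)=\phi(b)-b$ then satisfies
\begin{align}
(\log G)'(b)=h(b)+q(\phi(b))\,\phi'(b)&=1/\mu(b)&&\text{for a.e.\ }b\in(0,\bar b),\label{eq:foc}\\
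h(b)+q(\phi(b))&\le1/\mu(b)&&\text{for all }b\in(0,\bar b).\label{eq:markup}
\end{align}
In particular $\mu'\ge0$.
\end{lemma}

Equation \eqref{eq:env} is the integral equation of \citet{pai} in differential form.

\begin{proof}
The case $k=0$ is clear, so let $k\ge1$.

\emph{Construction.} Let $\hat b(v,s)$ be the bid in $[b^*(v),v]$ at which $Q(v)\pi(v,\cdot)$ is closest to $s$. It is continuous, and nonincreasing in $s$. Consider
\begin{equation}\label{eq:ode}
S'(v)=Q(v)H\big(\hat b(v,S(v))\big),\qquad S(0)=0 .
\end{equation}
The right side, taken to be $0$ at $v=0$, is bounded and continuous. So Peano's theorem gives a solution on $[0,\omega)$. The right side is also nonincreasing in $S$, so the solution is unique on every initial interval. Clearly $S(v)>0$ for $v>0$.

We have $(S-QM)'=Q\,(H(\hat b)-H(b^*))-qQM$ a.e. Hence $S-QM$ is strictly decreasing near any $v>0$ at which it is nonnegative. Since it starts at $0$, it follows that $S<QM$. Thus $\sigma(v)=\hat b(v,S(v))$ lies in $(b^*(v),v)$ and satisfies \eqref{eq:env}.

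Because $\sigma>b^*$, the slope of $\log\pi(v,\cdot)$ near $\sigma(v)$ is negative and locally bounded away from zero. The identity $\log\pi(v,\sigma(v))=\log(S/Q)$ therefore shows that $\sigma$ is locally Lipschitz. Differentiating it gives
\begin{equation}\label{eq:sigma}
\sigma'(v)\Big(\frac1{v-\sigma(v)}-h(\sigma(v))\Big)=q(v)\quad\text{a.e.}
\end{equation}
The bracket is positive, so $\sigma'\ge(v-\sigma)q>0$. Hence $\phi$ exists and is locally Lipschitz. Since $G=H\cdot Q(\phi)$ on $(0,\bar b)$, we get \eqref{eq:foc}. It can be written as $q(\phi)\mu'=1/\mu-h-q(\phi)$. Observation~\ref{obs} with $f=\mu$ and $g=1/(h+q(\phi))$ now gives \eqref{eq:markup}.

\emph{Optimality.} By \eqref{eq:env}, $S$ is convex. A builder of value $v$ who bids $\sigma(t)$ earns $S(t)+(v-t)S'(t)\le S(v)$. Bidding $\bar b$ is a limit of these deviations. Higher bids do no better, because $\bar b>b^*(v)$.

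\emph{Uniqueness.} Take any equilibrium. Let $G_i$ be the CDF of the bid of non-integrated builder $i$, and put $X_i=H\prod_{l\ne i}G_l$. A builder can avoid ties by bidding slightly more. So its surplus is $S_i(v)=\max_b(v-b)X_i(b)>0$, and its equilibrium bids are maximizers. As usual $S_i$ is convex, every maximizer at a lower value is at most every maximizer at a higher value, and outside a countable set the maximizer is $b_i(v)=v-S_i/S_i'$.

Thus $G_i(b_i(v))\ge F(v)$. If builder $j$ copies the bid $b_i(v)$, we find
\[
S_j(v)\ge S_i(v)\,F(v)/G_j(b_i(v))\ge S_i(v)F(v).
\]
Where $S_i>S_j$, this forces $G_j(b_i(v))>F(v)$. Then $b_j(v)\le b_i(v)$, and so $(\log S_i)'\ge(\log S_j)'$. Hence $S_i/S_j$ never decreases once it exceeds $1$. But $S_i/S_j\le1/F$, which tends to $1$ at $\omega$. So all the $S_i$ coincide, and so do the bids.

The common bid distribution has no atom, since a tied builder would gain by bidding slightly more. The common strategy is therefore strictly increasing and satisfies \eqref{eq:env} a.e. It is at least $b^*$, because $X_i/H$ is nondecreasing. So the common surplus solves \eqref{eq:ode}.
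\end{proof}

\subsection{Analytical solutions}
Power distributions can be solved explicitly, and they supply all our worst cases.\footnote{With a single favored bidder and identical power distributions, the invariance of the rivals' bids is known; see \citet{arozamena}.}

\begin{proposition}\label{prop:power}
Suppose $H(b)$ is proportional to $b^A$ on $[0,a]$ and $F(t)=(t/\omega)^\beta$ on $[0,\omega]$. Put $K=A+k\beta$ and $\gamma=1+1/K$. Then $\sigma(v)=v/\gamma$ for $v<\min\{\gamma a,\omega\}$. For $v<\min\{a,\omega/\gamma\}$ we have $P(v)=G(v)$, this function is proportional to $v^K$, and
\[
T(v)=U(v)=\gamma^KS(v).
\]
\end{proposition}
\begin{proof}
At $b=v/\gamma$ we have $h(b)=A/b\le K/b=1/(v-b)$. So $v/\gamma\ge b^*(v)$, with equality if $k=0$. The function $Q(v)H(v/\gamma)\,v/(K+1)$ has derivative $Q(v)H(v/\gamma)$, so it solves \eqref{eq:ode}. This identifies $\sigma$. When $k\ge1$, integration replaces $(A,k)$ by $(A+\beta,k-1)$, which leaves $K$ unchanged. Hence $P(b)=G(b)=H(b)Q(\gamma b)$ on the stated range. Finally $T(v)=vG(v)/(K+1)$, while $S(v)=vG(v/\gamma)/(K+1)$.
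\end{proof}

For instance, let all $n=n_A+n_B$ values be uniform on $[0,1]$. Then $\sigma(v)=\frac{n-1}{n}v$ exactly, where \citet{pai} give the bounds $\frac{n_A}{n_A+1}v\le\sigma(v)\le v$ for $n_B>1$.

\section{Log-Concave Values}

We now bound $T(v)=\int_0^vP$ in general, by splitting the integral at the builder's old bid $\sigma(v)$. The part over low rival bids turns out to be at most $S(v)$. The part over high rival bids leads to an optimal control problem. Until Section~\ref{sec:worst} we assume $k\ge1$, and we write
\[
\eps=1/k,\qquad\theta=1-\eps .
\]

\subsection{The Rivals' Response}
If $k\ge2$, let $\psi:(0,\tilde b)\to(0,\omega)$ be the inverse bid function after integration. Then $P=H\cdot Q(\psi)$ below $\tilde b$ and $P=H$ above it, so $P$ is locally absolutely continuous. Equation \eqref{eq:foc} for the new game reads
\begin{equation}\label{eq:after}
h(b)+\eps q(b)+\theta\,(\log Q\circ\psi)'(b)=\frac1{\psi(b)-b}.
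\end{equation}
We measure the rivals' response against the tangent to $\log Q$ at $v$. For $v\in(0,\omega)$, $b\in(0,v]$ and any $k\ge1$, put
\[
Z_v(b)=\log\frac{P(b)}{H(b)Q(v)}+q(v)(v-b),\qquad w_v(b)=1+\frac{h(b)}{q(v)} .
\]

\begin{lemma}\label{lem:tangent}
We have $Z_v\le1/w_v$ on $(0,v]$. If $k\ge2$, then $Z_v'=-q(v)$ above $\tilde b$, and below $\tilde b$
\[
Z_v\le q(v)(\psi(b)-b),\qquad
\theta Z_v'\le q(v)\Big(\frac1{Z_v}-w_v\Big)\quad\text{a.e.\ on }\{Z_v>0\}.
\]
\end{lemma}
\begin{proof}
We use two facts: $\log Q(t)\le\log Q(v)+q(v)(t-v)$ for all $t>0$, and $q(b)\ge q(v)$.

If $k=1$, the remaining rival with value $t$ maximizes the log-concave function $(t-\cdot)H(\cdot)Q(\cdot)$. It bids at most $b$ only if $t\le b+1/(h(b)+q(b))$. Hence $P(b)/H(b)\le Q\big(b+1/(h(b)+q(v))\big)$, and the first fact gives $Z_v\le1/w_v$.

If $k\ge2$, the first fact with $t=\psi(b)$ gives $Z_v\le q(v)(\psi-b)$. By \eqref{eq:after},
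\[
\theta Z_v'=\frac1{\psi-b}-h(b)-\eps q(b)-\theta q(v)\le\frac{q(v)}{Z_v}-h(b)-q(v)
\]
where $Z_v>0$. Since $Z_v(0+)=-\infty$ and $1/w_v$ is nondecreasing, Observation~\ref{obs} gives $Z_v\le1/w_v$.
\end{proof}

\subsection{Low Bids}
For $b\in(0,\bar b)$ define
\[
d=q(\phi(b))\,\mu(b),\qquad w=w_{\phi(b)}(b),\qquad y=\log\frac{P(b)}{G(b)} .
\]
Then $d+y=Z_{\phi(b)}(b)$. By \eqref{eq:foc}, \eqref{eq:markup} and Lemma~\ref{lem:tangent},
\begin{equation}\label{eq:local}
\mu'=\frac1d-w\ \text{ a.e.},\qquad 0<d\le\frac1w\le1,\qquad d+y\le\frac1w .
\end{equation}
Also $S(\phi(b))=\mu G$, and its derivative in $b$ is $(1+\mu')G$. Write $y^+=\max\{y,0\}$.

\begin{lemma}\label{lem:low}
Let $b\in(0,\bar b)$. If $k=1$, then $T(b)\le S(\phi(b))$. If $k\ge2$, then $y\le1/4$ and
\[
T(b)\le\frac{1-2y^+}{1-y^+}\,S(\phi(b)).
\]
\end{lemma}
\begin{proof}
Let $x=1/w-d\in[0,1)$. By \eqref{eq:local}, $\mu'=xw/d\ge x/(1-x)$. So $1+\mu'\ge1/(1-x)\ge e^x\ge e^y$, that is, $P\le(1+\mu')G$. Integrating proves the first claim.

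Now let $k\ge2$. At a point where $y>0$, put $z=d+y\le1$ and $a=1/z-w\in[0,1/z-1]$. We claim that a.e.\ on $\{y>0\}$,
\begin{equation}\label{eq:y}
\mu'=a+\frac y{dz},\qquad \mu y'\le da-\frac yz .
\end{equation}
The equality is \eqref{eq:local}. Above $\tilde b$ we have $\mu y'=-d(1+\mu')\le-y/z$. Below $\tilde b$, equations \eqref{eq:foc} and \eqref{eq:after} give
\[
\theta y'=\frac1{\psi-b}-\frac1\mu+\eps\big(q(\phi)(1+\mu')-q(b)\big)
\le q(\phi)\Big(\frac1z-\frac1d+\eps\mu'\Big).
\]
Here we used $z\le q(\phi)(\psi-b)$ and $q(b)\ge q(\phi)$. Substituting for $\mu'$ yields $\mu y'\le(\eps/\theta)\,da-y/z$. As $\eps\le\theta$, this proves \eqref{eq:y}.

Since $daz\le z(1-z)\le1/4$, we get $\mu y'\le(1/4-y)/z$ on $\{y>0\}$. Suppose $y(b_1)=1/4+\delta$ with $\delta>0$. Then $y\ge y(b_1)$ on $(0,b_1]$, and there $y'\le-\delta/\mu=-\delta(\log G)'$. Because $G(0+)=0$, this makes $y$ unbounded as $b\downarrow0$, contradicting $y<1$. So $y\le1/4$.

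Put $R(y)=(1-2y)/(1-y)$ and $\Lambda(b)=T(b)-\mu G\,R(y^+)$. Then $\Lambda(0+)=0$, and it suffices to show that $\Lambda'\le0$ a.e. On $\{y\le0\}$ we have $\Lambda'=G(e^y-1-\mu')\le0$ a.e. On $\{y>0\}$ we use \eqref{eq:y} together with $R>0$, $d\le1-y$ and $e^y\le1/(1-y)$:
\begin{align*}
\frac{\Lambda'}G&=e^y-(1+\mu')R+\frac{\mu y'}{(1-y)^2}\\
&\le\frac1{1-y}-\Big(1+a+\frac y{(1-y)z}\Big)\frac{1-2y}{1-y}+\frac{(1-y)a-y/z}{(1-y)^2}\\
&=\frac{2y}{1-y}\Big(1+a-\frac1z\Big)=\frac{2y}{1-y}\,(1-w)\le0.\qedhere
\end{align*}
\end{proof}

So with $k\ge2$, if rivals have become less aggressive at the builder's old bid ($y>0$), the builder has collected correspondingly less at lower bids. We will need this shortfall to offset a larger gain at higher bids.

\subsection{High Bids}
Let $k\ge2$. For $z\in(0,1)$ let $Y_z$ solve
\[
\theta Y_z'=1/Y_z-1,\qquad Y_z(0)=z .
\]
It is the increasing bijection $[0,\infty)\to[z,1)$ given by $(1-Y_z)e^{Y_z}=(1-z)e^{z-t/\theta}$. For $n_B=k+1\ge3$ define
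\begin{equation}\label{eq:C}
C_{n_B}=\sup_{0<z<1,\ 0\le\tau\le z}\ e^{1-\tau/z}\Big(1+\frac1z\int_0^\tau e^{\,t+Y_z(t)-z}\,dt\Big).
\end{equation}
We also set $C_1=e$ and $C_2=e^{1+1/e}$.

\begin{lemma}\label{lem:C}
For $k\ge2$ we have $e<C_{k+1}\le\exp\big(1+\frac1{8k(k-1)}\big)<2.9$. As $k\to\infty$,
\[
C_{k+1}=e\Big(1+\frac8{81k^3}+O(k^{-4})\Big).
\]
\end{lemma}
\begin{proof}
Put $u=Y_z(t)-z$ and $g=t+u-t/z$. The expression in \eqref{eq:C} equals $e(1+I)$, where
\[
I=\frac1z\int_0^\tau e^{(t-\tau)/z}(e^g-1)\,dt .
\]
From $dt/du=\theta Y_z/(1-Y_z)$ we obtain $dg/du=\eps-\theta u/(z(1-z-u))$. So $g>0$ for small $t>0$, which gives $C_{k+1}>e$. Moreover
\[
g\le\bar g(u):=\eps u-\frac{\theta u^2}{2z(1-z)}\le\frac{\eps^2z(1-z)}{2\theta}\le\frac1{8k(k-1)} .
\]
Since $1+I\le\exp(\max\bar g)$, the upper bound follows.

The function $\bar g$ is positive only on $(0,u^*)$, where $u^*=2\eps z(1-z)/\theta$. On this interval, uniformly in $z$ as $\eps\to0$,
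\[
\frac{dt}{du}=(1+O(\eps))\frac z{1-z},\qquad \frac tz=O(\eps),\qquad g=\bar g+O(\eps^2u^*).
\]
Hence
\[
I\le\frac{1+O(\eps)}{1-z}\int_0^{u^*}\bar g\,du=\Big(\frac23+O(\eps)\Big)\eps^3z^2(1-z)\le\frac8{81}\eps^3+O(\eps^4).
\]
The same estimates show that the last bound is attained up to $O(\eps^4)$ when $z=2/3$ and $\tau$ is the time at which $u=u^*$.
\end{proof}

\begin{lemma}\label{lem:control}
Let $k\ge2$, $0<z\le1$ and $0<\tau\le z$. Let $Y$ be absolutely continuous on $[0,\tau]$, with $Y(0)=z$ and $0\le\theta Y'\le1/Y-1$ a.e. Put
\[
p(t)=\exp\Big(\int_0^t\frac{ds}{Y(s)}+\eps\,(Y(t)-z)\Big).
\]
Then $z+\int_0^\tau p\le C_{k+1}\,z\,e^{\tau/z-1}$.
\end{lemma}
\begin{proof}
If $z=1$, then $Y\equiv1$ and the left side is $e^\tau$, so the claim follows from $C_{k+1}\ge e$.

Let $z<1$. The admissible paths are exactly $Y=Y_z\circ\xi$ with $\xi(0)=0$ and $0\le\xi'\le1$. These $\xi$ form a convex set, compact in the uniform norm, so some $\xi$ maximizes $\int_0^\tau p$. The derivative of this functional at $\xi$ in a direction $\eta$ is
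\[
\int_0^\tau\chi(t)\,\frac{Y_z'(\xi(t))}{Y(t)^2}\,\eta(t)\,dt,
\qquad\text{where }\ \chi(t)=\eps Y(t)^2p(t)-\int_t^\tau p .
\]
The function $\chi$ is continuous, strictly increasing and positive at $\tau$. So there is $t^*\in[0,\tau)$ with $\chi<0$ before $t^*$ and $\chi>0$ after it.

Put $s=t^*-\xi(t^*)\in[0,\tau)$ and $\xi^*(t)=(t-s)^+$. Then $\xi^*$ is admissible, with $\xi^*\le\xi$ before $t^*$ and $\xi^*\ge\xi$ after it. Unless $\xi=\xi^*$, the derivative in the direction $\xi^*-\xi$ is positive, which is impossible at a maximizer.

So the optimal path rests at $z$ until time $s$ and then follows $Y_z$. Using $1/Y_z=1+\theta Y_z'$, we find for this path
\[
z+\int_0^\tau p=e^{s/z}\Big(z+\int_0^{\tau-s}e^{\,t+Y_z(t)-z}\,dt\Big)\le C_{k+1}\,z\,e^{\tau/z-1}.\qedhere
\]
\end{proof}

\subsection{The Exact Worst Case}\label{sec:worst}

\begin{theorem}\label{thm:main}
Let $n_A,n_B\ge1$ and $F_A,F_B\in\LC$. For every $v\in(0,\omega)$,
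\[
S(v)<T(v)\le C_{n_B}\,S(v).
\]
For each pair $(n_A,n_B)$, the supremum of $T(v)/S(v)$ over such distributions and values equals $C_{n_B}$. In particular, the best constant valid for all numbers of builders is $e^{1+1/e}$.
\end{theorem}
\begin{proof}
Nobody bids above its value, so $T'=P\ge HQ\ge QH(\sigma)=S'$. The last inequality is strict near $0$, so $T>S$.

\emph{Upper bound.} Fix $v$ and put $b_0=\sigma(v)$. If $k=0$, then $P=G=H$. Optimality of $b_0$ makes $1/(v-b_0)$ a supergradient of $\log H$ at $b_0$. So $H(b)\le H(b_0)e^{(b-b_0)/(v-b_0)}$, and integrating up to $v$ gives $T(v)\le eS(v)$.

Let $k\ge1$, and let $d$ and $y$ take their values at $b_0$. Use the variable $t=q(v)(b-b_0)\in[0,d]$, and write $w(t)$ and $Z(t)$ for $w_v(b)$ and $Z_v(b)$. Then $w$ is nonincreasing, $1\le w\le1/d$, and $Z(0)=d+y$. By the definition of $Z_v$, and since $S(v)=G(b_0)\,d/q(v)$,
\begin{equation}\label{eq:high}
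\int_{b_0}^vP(b)\,db=\frac{S(v)}d\int_0^d\exp\Big(\int_0^tw+Z(t)-d\Big)dt .
\end{equation}

\emph{The case $k=1$.} For $s\in[0,1]$ put $u(s)=d\cdot w(sd)\in(0,1]$ and $X(s)=\exp\int_0^su$. Lemma~\ref{lem:tangent} gives $Z-d\le(1-u)/w\le1-u$, and convexity gives $e^{1-u}\le e-(e-1)u$. So \eqref{eq:high} is at most $S(v)\int_0^1\big(eX-(e-1)X'\big)\,ds$.

Write $X(1)=e^c$ with $c\in(0,1]$. Then $X(s)\le\min\{e^s,e^c\}$. Adding $T(b_0)\le S(v)$ from Lemma~\ref{lem:low},
\[
\frac{T(v)}{S(v)}\le1+e\big(e^c-1+(1-c)e^c\big)-(e-1)(e^c-1)=e^c\big(1+e(1-c)\big).
\]
The right side is largest at $c=1/e$, where it equals $e^{1+1/e}$.

\emph{The case $k\ge2$.} Write $C=C_{k+1}$ and $z=d+y^+$. By \eqref{eq:local}, $z\le1/w(0)\le1$. Let $Y$ solve $\theta Y'=1/Y-w$ on $[0,d]$ with $Y(0)=z$. Because $1\le w\le1/z$, the solution exists and stays in $[z,1]$. Observation~\ref{obs} gives $Y\le1/w$, so $0\le\theta Y'\le1/Y-1$.

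By Lemma~\ref{lem:tangent}, $Z'\le Y'$ a.e.\ on $\{Z>Y\}$. Since $Z(0)\le Y(0)$, we get $Z\le Y$. Also $\int_0^tw=\int_0^t1/Y-\theta(Y(t)-z)$. So the integrand in \eqref{eq:high} is at most $e^{y^+}p(t)$, with $p$ as in Lemma~\ref{lem:control}.

Put $\tau=(1-y^+)z$, so that $d\le\tau\le z$, and extend $Y$ to $[0,\tau]$ as a constant. As $p$ is increasing, Lemma~\ref{lem:control} gives
\[
\frac1{S(v)}\int_{b_0}^vP\le\frac{e^{y^+}}\tau\int_0^\tau p\le\frac{C-e^{y^+}}{1-y^+}\le\frac{C-1-y^+}{1-y^+}.
\]
Adding the bound of Lemma~\ref{lem:low}, and using $C<3$ from Lemma~\ref{lem:C},
\[
\frac{T(v)}{S(v)}\le\frac{C-3y^+}{1-y^+}\le C .
\]

\emph{Tightness.} For $k=0$, let $A\to\infty$ in Proposition~\ref{prop:power}. For $k\ge1$, fix $0<z<1$ and $0\le\tau\le z$. For large $K$ put $B=zK$ and $\gamma=1+1/K$, and take
\[
H(b)=\min\{b,1\}^{K-B},\qquad Q(t)=\min\{t/2,1\}^B,\qquad v=1+\tau/B\le\gamma .
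\]
The corresponding $F_A$ and $F_B$ lie in $\LC$ for every $n_A$. By Proposition~\ref{prop:power} and continuity,
\[
S(v)=\frac{G(1)\,v\,(v/\gamma)^K}{K+1},\qquad T(1)=\frac{G(1)}{K+1},\qquad G(1)=Q(\gamma).
\]
For $b=1+t/B$ with $0<t\le\tau$, write the highest value that bids at most $b$ after integration as $\psi(b)=b+Y(t)/B$. Then $P(b)/G(1)=(\psi(b)/\gamma)^B$.

If $k\ge2$, then $Y(0)=B(\gamma-1)=z$. As long as $\psi<2$, equation \eqref{eq:after} becomes
\[
\frac\eps b+\frac{\theta(1+Y')}{b+Y/B}=\frac1Y .
\]
By continuous dependence on parameters, $Y\to Y_z$ uniformly on $[0,\tau]$ as $K\to\infty$. Hence $(\psi/\gamma)^B\to e^{t+Y_z(t)-z}$ uniformly, while $(v/\gamma)^K\to e^{\tau/z-1}$. So $T(v)/S(v)$ converges to the expression in \eqref{eq:C}.

If $k=1$, the rival's first-order condition gives $\psi(b)=(1+1/B)b$, so $Y\to1$ uniformly. Then
\[
\frac{T(v)}{S(v)}\longrightarrow e^{1-\tau/z}\Big(1+e^{1-z}\,\frac{e^\tau-1}z\Big).
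\]
With $\tau=(1-1/e)z$ and $z\to0$, this tends to $e^{1+1/e}$. The last sentence of the theorem now follows from Lemma~\ref{lem:C}.
\end{proof}

The example shows why $n_B=2$ stands apart. After integration, the remaining searcher has no other first-price bidder to compete with. A whole interval of its values pools at the top of the support of $F_A$, and the newly integrated builder beats all of them at that price. With two or more remaining searchers such pooling is not an equilibrium, and most of the extra gain disappears.

Some shape restriction is needed even when $n_B=1$. Take $H(b)=\min\{b,\delta/(1-b)\}$ on $[0,1)$. Then $S(1)\le\delta$, while $T(1)/\delta\to\infty$ as $\delta\to0$ by monotone convergence.

\section{Power-Concave Values}

The examples that exceed $e$ use both a response by rivals and a difference between $F_A$ and $F_B$. We now show that both are necessary, and we refine the constant when either is absent.

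\begin{theorem}\label{thm:power}
Let $n_A,n_B\ge1$, $F_A,F_B\in\LC$ and $v\in(0,\omega)$.
\begin{enumerate}
\item[(a)] We have $U(v)\le eS(v)$. If $F_A^{1/\alpha}$ and $F_B^{1/\beta}$ are concave on $[0,\infty)$ for some $\alpha,\beta>0$, then
\[
U(v)\le(1+1/K)^KS(v),\qquad K=\alpha n_A+\beta(n_B-1).
\]
\item[(b)] The same bounds hold for $T(v)$ if $n_B=1$, or if $F_A=F_B$ (with $\alpha=\beta$ in the second bound).
\end{enumerate}
All these constants are best possible for each $(n_A,n_B)$.
\end{theorem}
\begin{proof}
Sharpness follows from Proposition~\ref{prop:power}, letting $\alpha=\beta\to\infty$ for the constant $e$. Put $\gamma=1+1/K$ and $m(v)=v-\sigma(v)$.

(a) We first show that equilibrium preserves concavity: $\log G$ is concave, and under the stronger hypothesis so is $G^{1/K}$. This is clear for $k=0$, so let $k\ge1$.

On $(0,\bar b)$ we have $(\log G)'=1/\mu$. So $\log G$ is concave there because $\mu'\ge0$, and $G^{1/K}$ is concave there if $\mu'\ge1/K$. Above $\bar b$ we have $G=H$, which has the required concavity. At $\bar b$ the slope can only fall, since $1/\mu\ge h$. It remains to prove that $\mu'\ge1/K$, or equivalently that $\sigma'\le1/\gamma$.

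Call $v$ \emph{bad} if $m(v)\big(h(\sigma(v))+\gamma q(v)\big)>1$. By \eqref{eq:sigma}, for a.e.\ $v$ this is equivalent to $\sigma'(v)>1/\gamma$. Points slightly to the left of a bad point are bad, as $m$ is continuous and $h,q$ are nonincreasing. Suppose $v_1$ is bad, and put
\[
h_1=h(\sigma(v_1)),\quad q_1=q(v_1),\quad W=h_1+\gamma q_1,\quad A=\alpha n_A,\quad B=\beta k .
\]
Let $v=v_1-\gamma s>0$ be such that all of $(v,v_1]$ is bad. Then $\sigma(v)\le\sigma(v_1)-s$, so $m(v)\ge m(v_1)-s/K$. Concavity of $H^{1/A}$ and $Q^{1/B}$ makes $1/h(b)-b/A$ and $1/q(t)-t/B$ nondecreasing. Therefore
\[
h(\sigma(v))+\gamma q(v)\ge\frac{h_1}{1-sh_1/A}+\frac{\gamma q_1}{1-s\gamma q_1/B}\ge\frac1{1/W-s/K},
\]
with all denominators positive. The second step is Jensen's inequality for $x\mapsto x/(1-sx)$ with weights $A/K$ and $B/K$. Since $m(v_1)>1/W$, it follows that $v$ is bad and that $m(v)>m(v_1)-1/W$. So all of $(0,v_1]$ is bad, and $m$ is bounded away from zero there. This contradicts $m(v)<v$. Hence no value is bad.

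The rest is the tangent argument of \citet{anderson}. The bid $b_0=\sigma(v)$ maximizes $(v-b)G(b)$, so $1/m(v)$ is a supergradient of $\log G$ at $b_0$. In the two cases this gives
\[
G(b)\le G(b_0)\,e^{(b-b_0)/m(v)}\qquad\text{and}\qquad G(b)\le G(b_0)\Big(1+\frac{b-b_0}{Km(v)}\Big)_+^K .
\]
The right sides integrate over $(-\infty,v]$ to $eS(v)$ and $\gamma^KS(v)$.

(b) If $n_B=1$ then $T=U$. So let $F_A=F_B=F$, put $N=n_A+k$, and let $r$ be the right derivative of $\log F$. Let $\lambda(x)=x$ under log-concavity, and $\lambda(x)=\alpha\log(1+x/\alpha)$ under the stronger hypothesis. In both cases
\[
\log F(t)-\log F(b)\le\lambda\big((t-b)r(b)\big)\qquad\text{for }t\ge b>0 .
\]
We claim that, for any split of the $N+1$ builders with at least one of each kind,
\begin{equation}\label{eq:quantile}
F(v)\le e^{\lambda(1/N)}F(\sigma(v)).
\end{equation}

If $k=0$, optimality of $b=\sigma(v)$ gives $(v-b)Nr(b)\le1$, and \eqref{eq:quantile} follows. If $k\ge1$, put $D(b)=\log F(\phi(b))-\log F(b)$. Then $D\le\lambda(\mu r)$, and $D$ is bounded because $\mu r\le1/n_A$ by \eqref{eq:markup}. Equation \eqref{eq:foc} reads $kD'=1/\mu-Nr$, so $D'<0$ a.e.\ on $\{D>\lambda(1/N)\}$. Suppose $D(b_1)=\lambda(\eta)$ with $\eta>1/N$. Then $D\ge\lambda(\eta)$ on $(0,b_1]$, and there $kD'\le-(N-1/\eta)r$. Since $\int_0^{b_1}r=\infty$, this contradicts boundedness and proves \eqref{eq:quantile}.

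Before integration, \eqref{eq:quantile} gives $S'(v)\ge e^{-n_A\lambda(1/N)}F(v)^N$. After integration, it shows that each non-integrated rival bids at most $v$ with probability at most $e^{\lambda(1/N)}F(v)$. So
\[
T'(v)=P(v)\le e^{k\lambda(1/N)}F(v)^N\le e^{N\lambda(1/N)}S'(v).
\]
The last factor is $e$ or $\gamma^K$ in the two cases. Integrating finishes the proof.
\end{proof}

In particular, if $n$ builders share a concave CDF, a non-integrated builder keeps at least the fraction $(\frac{n-1}n)^{n-1}$ of what it would earn by integrating. The formula of \citet{pai} is the case of equality with uniform values and $n_B=1$.

\section{Conclusion}

In the hybrid auction with log-concave values, integration always pays, but it can never quadruple a builder's surplus, even after rivals adjust. The worst case is an integration that leaves exactly one searcher independent. For every other $n_B$ the factor is below $2.9$, and its excess over $e$ vanishes at a cubic rate as $n_B$ grows. Our upper bounds hold value by value, so they also bound ex ante profits, although we have shown tightness only at the interim stage. The best ex ante constants remain open, as do the cases of correlated values and of non-integrated builders with different distributions.

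\end{document}
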